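\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Admissible input signals]{Continuous solution trajectories under metric regularity: the exact class of admissible input signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the continuous inputs $p$ for which every globally metrically regular generalized equation $p(t)\in f(z)+F(z)$ in $\R^n$, with nonempty closed graph, has a continuous solution trajectory. They are the Lipschitz images of continuous paths in real trees; for injective inputs this means bounded variation. For each $n\ge2$ we construct a single equation that has no continuous trajectory for any other continuous input. In it, $f$ is the identity and $F$ is an arbitrarily small Lipschitz map with compact values. Consequently, strong metric regularity in the perturbation theorem of Mehrabinezhad, Pini and Uderzo cannot be weakened to metric regularity, even when strong subregularity and uniqueness are added along the reference trajectory. For $n\ge2$ and each Lipschitz input there is an equation with these properties for which arbitrarily small Brownian noise almost surely leaves no continuous trajectory on any time interval.
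\end{abstract}

\maketitle

\section{Introduction}

Our subject is the \emph{parametric generalized equation}
\begin{equation}\label{GE}
p(t)\in \Phi(z):=f(z)+F(z),\qquad t\in[0,1],
\end{equation}
with $f:\R^n\to\R^n$ smooth, $F:\R^n\rightrightarrows\R^n$ having nonempty closed graph, and $p$ continuous. In models of electronic circuits \cite{ACM,MPU}, the input $p$ collects the sources and $F$ describes the components. A \emph{solution trajectory} is a function $z(\cdot)$ with $p(t)\in\Phi(z(t))$ for every $t$.

Mehrabinezhad, Pini and Uderzo \cite[Theorem 4.11]{MPU} proved that a continuous trajectory along which $\Phi$ is strongly metrically regular survives every sufficiently small \emph{continuous} perturbation of the input. Their proof first makes the regularity constants uniform in $t$, as in \cite{DKRV}. Such uniformity is also available for metric regularity \cite{CPR} and for strong subregularity \cite{Rou}, so one may ask whether these weaker properties suffice. For variational inequalities over polyhedra, metric regularity already implies the strong property \cite{DR}; see \cite{MS} for a recent extension. For a general $F$, selection theory gives information in two cases.

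\begin{enumerate}
\item[1.] \textbf{inputs of bounded variation:}\\
A continuous compact-valued map of bounded variation on an interval has a continuous selection. This is due to Hermes \cite{Her} and has been widely extended by Chistyakov \cite{Chi04,Chi19}. It applies to $\Phi^{-1}\circ p$ when $\Phi^{-1}$ is Lipschitz with compact values and $p$ has bounded variation.
\item[2.] \textbf{rougher inputs:}\\
There are continuous, and even H\"older continuous, compact-valued maps on an interval with no continuous selection \cite{Her,CG}. There are also Lipschitz maps of several variables with none; see the introduction of \cite{Chi19}. These examples exhibit particular failures, but do not say for which inputs failure is possible.
\end{enumerate}

Our aim is to answer this last question exactly. We show that $p$ has a continuous trajectory in every globally metrically regular equation if and only if $p$ has a \emph{height function}, a notion taken from Hambly and Lyons \cite{HL}. Sufficiency is an adaptation of the classical selection argument. The main contribution is necessity: for each $n\ge2$, one explicit equation rejects all the other inputs at once (Theorem \ref{main}).

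This also shows how far the theorem of \cite{MPU} can be extended. Along an isolated continuous trajectory, metric regularity suffices when the perturbed input has a height function (Theorem \ref{positive}). For $n\ge2$ it does not suffice for perturbations with any prescribed modulus of continuity weaker than Lipschitz, nor for Brownian ones, even if strong subregularity and uniqueness are added (Theorem \ref{negative}). Our examples satisfy the standing assumptions of \cite{MPU}; they are not proposed as models of physical devices.

The closest earlier construction is the covering tree of Berestovski\u{\i} and Plaut \cite{BP}, from which we borrow the idea of a state that remembers the path leading to it. A path that lifts to their tree has a height function. However, the tree over $\R^n$, $n\ge2$, is not separable, so it cannot be placed in a Euclidean space. We store the whole past in one real coordinate and use a second one as a clock.

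Section \ref{prelim} fixes the terminology. Section \ref{model} constructs the set-valued map. Section \ref{time} contains the characterization (Subsection \ref{existence}), two large classes of inputs without height functions (Subsection \ref{rough}), and the perturbation results (Subsection \ref{perturb}).

\section{Preliminaries}\label{prelim}

Norms are Euclidean, $\B_a(x)$ is the closed ball with centre $x$ and radius $a$, and $\B=\B_1(0)$. Time intervals $I$ are compact and nondegenerate, and a \emph{signal} is a continuous function on such an interval. A map $F$ with nonempty compact values is \emph{$\lambda$-Lipschitz} if $d(v,F(x'))\le\lambda\norm{x-x'}$ for all $x,x'$ and all $v\in F(x)$. Such a map has closed graph.

A map $\Phi$ with closed graph is \emph{metrically regular} at $\bar z$ for $\bar y\in\Phi(\bar z)$ if, for some $\kappa>0$,
\begin{equation}\label{MR}
d\big(z,\Phi^{-1}(y)\big)\le\kappa\, d\big(y,\Phi(z)\big)
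\end{equation}
for all $(z,y)$ near $(\bar z,\bar y)$. It is \emph{globally metrically regular} if its graph is nonempty and \eqref{MR} holds for all $(z,y)$; then no set $\Phi^{-1}(y)$ is empty. \emph{Strong metric regularity} means that $\Phi^{-1}$ has a single-valued Lipschitz localization around $(\bar y,\bar z)$. \emph{Strong subregularity} means that $\norm{z-\bar z}\le\kappa\, d(\bar y,\Phi(z))$ for $z$ near $\bar z$.

For a continuous $h:I\to\R$ and $t\le t'$ in $I$, put
\[
d_h(t,t')=d_h(t',t):=h(t)+h(t')-2\min_{[t,t']}h .
\]
We call $h$ a \emph{height function} for $p:I\to\R^n$ if
\begin{equation}\label{height}
\norm{p(t)-p(t')}\le d_h(t,t')\quad\text{for all }t,t'\in I.
\end{equation}
This is the notion of \cite{HL}, without the boundary conditions that force $p$ to be a loop. A signal of bounded variation has its length function as a height function. A scalar signal is its own height function, because $d_h(t,t')\ge|h(t)-h(t')|$. The property of having a height function passes to subintervals and to Lipschitz images.

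A \emph{real tree} is a metric space in which any two points are joined by a unique arc, and this arc is isometric to an interval. Real trees are contractible. We use the following standard fact \cite[Theorem 2.1]{DL}: $d_h$ is a pseudometric, the quotient $T=I/\{d_h=0\}$ is a compact real tree, and the projection $\pi:I\to T$ is continuous. (To match the normalization in \cite{DL}, make $h$ nonnegative by adding a constant, extend it to a larger interval so that it vanishes at the ends, and pass to a subtree.) Thus \eqref{height} says that
\begin{equation}\label{factor}
p=g\circ\pi\quad\text{with }g:T\to p(I)\text{ $1$-Lipschitz}.
\end{equation}
Conversely, if $p$ is an $L$-Lipschitz image of a continuous path in a real tree, then $L$ times the distance of that path from a fixed root is a height function.

\begin{lem}[\textbf{Consequences of a Height Function}]\label{conseq}
Let $h$ be a height function for $p$ on $I=[\alpha,\beta]$. Then:
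\begin{enumerate}
\item[(a)] $p(\alpha)$ and $p(\beta)$ are joined inside $p(I)$ by a curve of length at most $d_h(\alpha,\beta)$;
\item[(b)] either $p$ has bounded variation, or there are $t_1<t_2$ such that $p|_{[t_1,t_2]}$ is a loop which is contractible in its own range.
\end{enumerate}
In particular, an injective signal has a height function if and only if it has bounded variation.
\end{lem}

\begin{proof}
For (a), take the image under $g$ of the arc from $\pi(\alpha)$ to $\pi(\beta)$. If $\pi$ is injective, it runs monotonically through this arc, so $p$ has bounded variation. Otherwise $d_h(t_1,t_2)=0$ for some $t_1<t_2$. Then \eqref{factor}, applied on $[t_1,t_2]$, expresses $p|_{[t_1,t_2]}$ as the image of a loop in a contractible space under a continuous map into $p([t_1,t_2])$.
\end{proof}

\section{Modelling a Component with Memory}\label{model}

We construct a Lipschitz map $K:\R^n\rightrightarrows\R^2$ whose values lie in an annulus. The angle of a point of $K(x)$ is the reading of an internal clock $u$, which is distinct from the time $t$. Its radius encodes a path that arrives at $x$ when the clock reads $u$. Forced rotation around a circle is familiar from the classical maps without continuous selections; the work here lies in the radial code.

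\subsection{Static case.}
Let $\D$ be the set of dyadic rationals. For $s\in\D$ and $u\in\R$, define the \emph{level}, \emph{depth} and \emph{weight} of $s$ by
\begin{gather*}
\ell(s)=\min\{k\in\mathbb Z:\ k\ge0,\ 2^ks\in\mathbb Z\},\\
D_s(u)=\ell(s)+u-s,\qquad W_s(u)=\exp\big(-4^{D_s(u)+2}\big).
\end{gather*}
The function $s\mapsto\ell(s)-s$ is injective: equal values force $s-s'\in\mathbb Z$, hence $\ell(s)=\ell(s')$, hence $s=s'$. We can therefore order $\D$ linearly by writing $r\prec s$ when $D_r(u)<D_s(u)$, a condition independent of $u$.

For every $u$ and every integer $N\ge0$,
\begin{equation}\label{count}
\#\{s\in\D:\ s\le u,\ N\le D_s(u)<N+1\}=2^N .
\end{equation}
Indeed, only levels $k\le N$ occur, and for each of them $s$ ranges over a half-open interval of length one. Such an interval contains one point of level $0$ and $2^{k-1}$ points of level $k\ge1$. Since $D_s(u)\ge0$ for $s\le u$, it follows that every nonempty subset of $\D\cap(-\infty,u]$ has a $\prec$-least element.

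A \emph{code} is an element $c$ of the compact space $\{-1,1\}^{\D}$. With $a_+=\max\{a,0\}$, define
\[
Y_c(u)=\sum_{s\in\D}c_s\,(u-s)_+W_s(u),\qquad
R_{c,r}(u)=\sum_{s\succ r}c_s\,(u-s)_+\frac{W_s(u)}{W_r(u)}\quad(r\in\D,\ u\ge r).
\]
Both sums involve only the bits $c_s$ with $s<u$.

\begin{lem}[\textbf{Size of the Sums}]\label{sums}
The two series converge absolutely and depend continuously on $(c,u)$. The functions $Y_c$ on $\R$ and $R_{c,r}$ on $[r,\infty)$ are $\frac14$-Lipschitz, and
\[
|Y_c|\le\tfrac14,\qquad |R_{c,r}|\le2^{-\ell(r)-2}.
\]
\end{lem}

\begin{proof}
Up to sign, the term of index $s<u$ is $\psi(u)=(u-s)e^{-E(u)}$. Writing $D=D_s(u)$, we have $E=4^{D+2}$ in the first series. In the second, $E=4^{D+2}(1-4^{-\delta})$, where $\delta=D_s(u)-D_r(u)>0$ is constant. In both cases $E'=E\log4$.

We claim that $E\ge12\cdot2^D$. This is clear for the first series. In the second, $\ell(s)\le D$ and $\ell(r)\le D_r(u)<D$. Since $\delta$ is a positive integer multiple of $2^{-\max\{\ell(r),\ell(s)\}}$, we get $\delta\ge2^{-D}$. By concavity, $1-4^{-x}\ge\frac34x$ on $[0,1]$. Hence $E\ge16\cdot4^D\cdot\frac34\,2^{-D}=12\cdot2^D$.

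Now $u-s\le D\le E/12$, so
\[
\max\{|\psi(u)|,|\psi'(u)|\}\le\Big(1+\frac{E^2}8\Big)e^{-E}\le e^{-E/2}\le\exp(-6\cdot2^D).
\]
All the depths that occur are at least $N_0$, where $N_0=0$ in the first series and $N_0=\ell(r)$ in the second. By \eqref{count}, the sum of these bounds over $s$ is at most
\[
\sum_{N\ge N_0}2^N\exp(-6\cdot2^N)\le\sum_{N\ge N_0}2^{-N-3}=2^{-N_0-2}.
\]
This proves absolute convergence and the two inequalities. Each term is locally Lipschitz in $u$, so integrating the bound on the derivatives gives the Lipschitz constant. Absolute convergence gives continuity in $c$ for fixed $u$, and the uniform Lipschitz bound makes the continuity joint.
\end{proof}

Fix a sequence $\varphi_0,\varphi_1,\dots$ that lists the functions
\[
x\longmapsto\tfrac12(x_j-q),\qquad 1\le j\le n,\quad q\in\mathbb Q,
\]
each of them infinitely often. A \emph{record} is a pair $(\gamma,c)$, where $\gamma:\R\to\R^n$ is $1$-Lipschitz and $c$ is a code with
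\begin{equation}\label{rule}
c_r\,\big[\varphi_{\ell(r)}(\gamma(r))+R_{c,r}(r)\big]\ge0\quad\text{for every }r\in\D .
\end{equation}
Thus $c_r$ is the output of a comparator that tests one coordinate of $\gamma(r)$. As in a dithered quantizer, its threshold is shifted slightly, here by the deeper bits already present. A new bit enters $Y_c$ with zero amplitude, and without this shift the deeper bits could cancel it.

\begin{lem}[\textbf{Continuation of Records}]\label{continue}
Every $1$-Lipschitz $\gamma':\R\to\R^n$ belongs to a record $(\gamma',c')$. If $(\gamma,c)$ is a record and $\gamma'=\gamma$ on $(-\infty,u]$, one can take $c'_s=c_s$ for all $s<u$.
\end{lem}

\begin{proof}
We prove the second assertion; the first follows in the same way with $u=-\infty$. Let $C$ be the compact set of codes that agree with $c$ at all $s<u$. For $r<u$, every $c'\in C$ satisfies \eqref{rule} for the path $\gamma'$. For $r\ge u$, the rule defines a closed subset of $C$, so it suffices to satisfy finitely many of these rules, say at $r_1\prec\dots\prec r_N$.

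Start from any $c'\in C$ and reset the bits at $r_N,r_{N-1},\dots,r_1$, in this order, each to a sign that satisfies its rule. The bracket in the rule at $r_j$ depends only on bits with index $s\succ r_j$, so the subsequent changes do not affect it.
\end{proof}

\begin{lem}[\textbf{Recovery of the Past}]\label{decode}
Let $(\gamma,c)$ and $(\gamma',c')$ be records, and let $u\in\R$.
\begin{enumerate}
\item[(a)] If $\gamma(u)=\gamma'(u)$ and $Y_c(u)=Y_{c'}(u)$, then $c_s=c'_s$ for all $s<u$.
\item[(b)] If $c_s=c'_s$ for all $s<u$, then $\gamma=\gamma'$ on $(-\infty,u]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose not, and let $r$ be the $\prec$-least index with $r<u$ and $c_r\ne c'_r$. By symmetry assume $c_r=1$ and $c'_r=-1$. Put $\Delta=R_{c,r}-R_{c',r}$. The terms with $s\prec r$ cancel, so
\begin{equation}\label{diff}
Y_c(u)-Y_{c'}(u)=W_r(u)\,\big[2(u-r)+\Delta(u)\big].
\end{equation}
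The two paths are $1$-Lipschitz and meet at $u$, hence $\norm{\gamma(r)-\gamma'(r)}\le2(u-r)$. The two rules \eqref{rule} at $r$ now give
\[
\Delta(r)\ge\varphi_{\ell(r)}(\gamma'(r))-\varphi_{\ell(r)}(\gamma(r))\ge-(u-r).
\]
By Lemma \ref{sums}, $\Delta$ is $\frac12$-Lipschitz, so $\Delta(u)\ge-\frac32(u-r)$. The right-hand side of \eqref{diff} is therefore positive, a contradiction.

(b) Suppose that the paths differ somewhere in $(-\infty,u]$. After exchanging them if necessary, we find an interval $J\subset(-\infty,u)$, a function $\varphi$ from our list and $\eta>0$ such that $\varphi\circ\gamma\le-\eta$ and $\varphi\circ\gamma'\ge\eta$ on $J$. Choose $k$ with $\varphi_k=\varphi$, so large that $2^{-k}<\eta$ and $J$ contains a point $r$ of level $k$. Lemma \ref{sums} and \eqref{rule} force $c_r=-1$ and $c'_r=1$, although $r<u$.
\end{proof}

Define
\[
M=\big\{(\gamma(u),u,Y_c(u)):\ (\gamma,c)\text{ is a record},\ u\in\R\big\}.
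\]
For $r\in\D$, let $M_r^{+}$ and $M_r^-$ be the subsets obtained from records with $c_r=1$ and $c_r=-1$, respectively. All these sets are closed. Indeed, given a convergent sequence of their points, a subsequence of the paths converges locally uniformly by the Arzel\`a--Ascoli theorem, and a further subsequence of the codes converges. By Lemma \ref{sums}, both \eqref{rule} and the value of $Y$ pass to the limit.

Since $\ell(s+1)=\ell(s)$ and $D_{s+1}(u+1)=D_s(u)$, shifting the path and the code by the same integer turns a record into a record and shifts $Y_c$ accordingly. So $M$ is invariant under integer translations of $u$. We set
\begin{equation}\label{K}
\Psi(u,y)=(1+y)(\cos2\pi u,\sin2\pi u),\qquad K(x)=\{\Psi(u,y):(x,u,y)\in M\}.
\end{equation}
Since $\frac14+\frac54\cdot2\pi<9$, Lemma \ref{sums} gives, for every code $c$,
\begin{equation}\label{nine}
\norm{\Psi(u,Y_c(u))-\Psi(u',Y_c(u'))}\le9\,|u-u'| .
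\end{equation}

\begin{prop}[\textbf{Lipschitz Continuity of the Component}]\label{Klip}
The map $K$ is $9$-Lipschitz, and its values are nonempty compact subsets of $\{k\in\R^2:\frac34\le\norm k\le\frac54\}$.
\end{prop}

\begin{proof}
Lemma \ref{continue}, applied to a constant path, shows that $K(x)\ne\emptyset$. We may restrict $u$ to $[0,1]$ in \eqref{K}. As $M$ is closed and $|y|\le\frac14$ on $M$, the set $K(x)$ is compact and lies in the annulus.

Let $k=\Psi(u,Y_c(u))$ for a record with $\gamma(u)=x$. Let $x'\in\R^n$ and $\rho=\norm{x'-x}$. Let $\gamma'$ follow $\gamma$ until $u$, move straight to $x'$ with unit speed, and then stay there. Take $c'$ from Lemma \ref{continue}, so that $Y_{c'}(u)=Y_c(u)$. Then $k'=\Psi(u+\rho,Y_{c'}(u+\rho))$ belongs to $K(x')$, and $\norm{k-k'}\le9\rho$ by \eqref{nine}.
\end{proof}

\subsection{Dynamic case.}
Along a continuous selection of $K$, the clock may run forwards and backwards in an arbitrary continuous way. However, a recorded bit cannot change until the clock returns to its index. This makes the clock a height function.

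\begin{thm}[\textbf{Selections Produce Height Functions}]\label{select}
Assume that
\begin{enumerate}
\item[(i)] $x:I\to\R^n$ and $k:I\to\R^2$ are continuous;
\item[(ii)] $k(t)\in K(x(t))$ for every $t\in I$.
\end{enumerate}
Then there is a continuous $h:I\to\R$ such that, for all $t_1,t_2\in I$,
\[
\norm{x(t_1)-x(t_2)}\le d_h(t_1,t_2),\qquad\norm{k(t_1)-k(t_2)}\le9\,d_h(t_1,t_2).
\]
\end{thm}

\begin{proof}
Let $2\pi h$ be a continuous argument of $k$, and let $y=\norm k-1$. By (ii) and the periodicity of $M$, the point $\xi(t)=(x(t),h(t),y(t))$ lies in $M$ for every $t$. Fix $t_1<t_2$ and put $m=\min_{[t_1,t_2]}h$. For $i=1,2$, choose a record $(\gamma^i,c^i)$ with
\[
\gamma^i(h(t_i))=x(t_i),\qquad Y_{c^i}(h(t_i))=y(t_i).
\]

\textit{\textbf{STEP 1. The codes agree before $m$.}}
Let $r\in\D$ with $r<m$. The two sets $\{t\in[t_1,t_2]:\xi(t)\in M_r^\pm\}$ are closed and cover $[t_1,t_2]$. They are disjoint by Lemma \ref{decode}(a), because $h>r$ on this interval. By connectedness one of them is empty. Hence $c^1_r=c^2_r$.

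\textit{\textbf{STEP 2. The estimates.}}
By Step 1 and Lemma \ref{decode}(b), $\gamma^1(m)=\gamma^2(m)$. Both paths are $1$-Lipschitz, so
\[
\norm{x(t_1)-x(t_2)}\le(h(t_1)-m)+(h(t_2)-m)=d_h(t_1,t_2).
\]
Step 1 also gives $Y_{c^1}(m)=Y_{c^2}(m)$. The second estimate now follows in the same way from \eqref{nine}.
\end{proof}

\section{Time-varying case}\label{time}

We return to equation \eqref{GE}, allowing any time interval $I$ in place of $[0,1]$.

\subsection{Existence of Continuous Solution Trajectories}\label{existence}
The first lemma is the nearest-point and compactness argument of \cite{Her,Chi04}, carried out on a tree.

\begin{lem}[\textbf{Trajectories from Height Functions}]\label{lift}
Assume that
\begin{enumerate}
\item[(i)] $p:I\to\R^n$ has a height function $h$, $t_0\in I$, and $d_h(t_0,t)\le b$ on $I$;
\item[(ii)] $\Phi$ has closed graph and $p(t_0)\in\Phi(z_0)$;
\item[(iii)] inequality \eqref{MR} holds on $\B_{\kappa b}(z_0)\times\B_b(p(t_0))$.
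\end{enumerate}
Then there is a solution trajectory on $I$ with $z(t_0)=z_0$ and $\norm{z(t)-z(t')}\le\kappa\,d_h(t,t')$ for all $t,t'$. In particular, it is continuous.
\end{lem}

\begin{proof}
Write $p=g\circ\pi$ as in \eqref{factor}, and root $T$ at $o=\pi(t_0)$. The product $\Omega=\prod_{v\in T}\B_{\kappa d(o,v)}(z_0)$ is compact. For a finite set $A\subset T$, let $\Omega_A$ be the closed set of all $\zeta\in\Omega$ with
\[
g(v)\in\Phi(\zeta_v),\qquad\norm{\zeta_v-\zeta_{v'}}\le\kappa\,d(v,v')\qquad(v,v'\in A).
\]

We claim that $\Omega_A\ne\emptyset$. After adding $o$ and finitely many branch points, $A$ is the vertex set of a finite subtree. Put $\zeta_o=z_0$ and proceed away from the root. If $\zeta_v$ has been chosen and $v'$ is a child of $v$, then \eqref{MR} at $(\zeta_v,g(v'))$ gives a point $\zeta_{v'}$ of the closed set $\Phi^{-1}(g(v'))$ with
\[
\norm{\zeta_{v'}-\zeta_v}\le\kappa\norm{g(v')-g(v)}\le\kappa\,d(v,v').
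\]
Distances add along arcs, so $\zeta_{v'}$ lies in its prescribed ball, and all the required inequalities on $A$ follow. Setting $\zeta_v=z_0$ outside $A$ proves the claim.

By compactness, some $\zeta$ belongs to every $\Omega_A$. Take $z(t)=\zeta_{\pi(t)}$.
\end{proof}

The next lemma is well known; its proof is Nadler's iteration \cite{Nad}.

\begin{lem}[\textbf{Small Perturbations of the Identity}]\label{nadler}
If $F:\R^n\rightrightarrows\R^n$ has nonempty compact values and is $\lambda$-Lipschitz with $\lambda<1$, then $z\mapsto z+F(z)$ is globally metrically regular with constant $1/(1-\lambda)$.
\end{lem}

\begin{proof}
Given $z_0$ and $y$, choose $v_0\in F(z_0)$ with $\norm{y-z_0-v_0}=d(y,z_0+F(z_0))=:\rho$. Recursively put $z_{j+1}=y-v_j$, and choose $v_{j+1}\in F(z_{j+1})$ with $\norm{v_{j+1}-v_j}\le\lambda\norm{z_{j+1}-z_j}$. Then $\norm{z_{j+1}-z_j}\le\lambda^j\rho$. The limit $z$ satisfies $y\in z+F(z)$ and $\norm{z-z_0}\le\rho/(1-\lambda)$.
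\end{proof}

For $n\ge2$ we identify $\R^2$ with $\R^2\times\{0\}\subset\R^n$ and put
\[
F_\lambda(z)=\tfrac\lambda9\,K(z),\qquad0<\lambda<1 .
\]
By Proposition \ref{Klip}, this map is $\lambda$-Lipschitz with nonempty compact values in $\lambda\B$. We can now prove the main result.

\begin{thm}[\textbf{The Admissible Input Signals}]\label{main}
Let $n\ge2$ and $0<\lambda<1$. The map $z\mapsto z+F_\lambda(z)$ is globally metrically regular with constant $1/(1-\lambda)$. For a continuous $p:I\to\R^n$, the following are equivalent:
\begin{enumerate}
\item[(a)] the equation $p(t)\in z+F_\lambda(z)$ has a continuous solution trajectory;
\item[(b)] $p$ has a height function;
\item[(c)] for every globally metrically regular $\Phi:\R^n\rightrightarrows\R^n$ with closed graph, every $t_0\in I$ and every $z_0\in\Phi^{-1}(p(t_0))$, the equation $p(t)\in\Phi(z)$ has a continuous solution trajectory with $z(t_0)=z_0$.
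\end{enumerate}
If $p$ is injective, these conditions hold if and only if $p$ has bounded variation.
\end{thm}

\begin{proof}
The regularity statement is Lemma \ref{nadler}, and it shows that (c) implies (a). Lemma \ref{lift} shows that (b) implies (c).

Let $z(\cdot)$ be as in (a). Then $k=9(p-z)/\lambda$ is continuous and $k(t)\in K(z(t))$. With $h$ from Theorem \ref{select},
\[
\norm{p(t)-p(t')}\le\norm{z(t)-z(t')}+\tfrac\lambda9\norm{k(t)-k(t')}\le(1+\lambda)\,d_h(t,t').
\]
So $(1+\lambda)h$ is a height function for $p$, which is (b). The last assertion follows from Lemma \ref{conseq}.
\end{proof}

\begin{rem}
\textbf{(a)} The dimensions cannot be lowered. For $n=1$ every signal has a height function, so (c) always holds by Lemma \ref{lift}. Also, the plane in which $K$ takes its values cannot be replaced by a line, since the minimum of a Lipschitz map with compact values in $\R$ is a Lipschitz selection.

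\textbf{(b)} The solution sets of $y\in z+F_\lambda(z)$ have Hausdorff dimension at most one. By \eqref{count}, fewer than $2^{N+1}$ indices $s\le1$ have $D_s(1)<N+1$. If two codes agree at these indices, then on $[0,1]$
\[
|Y_c-Y_{c'}|\le2\sum_{j\ge N}2^j(j+1)\exp(-4^{j+2})\le\exp(-4^N).
\]
Thus the range of $K$ lies within distance $\exp(-4^N)$ of $2^{2^{N+1}}$ curves of length at most $9$. Letting $N\to\infty$ shows that it has dimension at most one. Each solution set lies in a similar copy of this range.

\textbf{(c)} No such example has compact solution sets of dimension less than one. Those sets would be totally disconnected, and by global metric regularity the projection of the compact set $\{(t,z):p(t)\in\Phi(z)\}$ onto $I$ is open. Whyburn's theorem \cite[Chapter X]{Why} states that a continuous open map from a compact metric space onto an arc, with totally disconnected fibres, maps some arc homeomorphically onto it. So every signal would have a continuous trajectory.
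\end{rem}

\subsection{Signals without Height Functions}\label{rough}
For a nondecreasing $\omega:(0,1]\to(0,\infty]$, let $C_\omega$ be the set of signals $q:[0,1]\to\R^n$ with $\norm{q(t)-q(t')}\le\omega(|t-t'|)$ for $t\ne t'$. It is complete in the uniform metric, and $\omega\equiv\infty$ gives all signals. We will assume that
\begin{equation}\label{omega}
\omega(\rho)/\rho\to\infty\quad\text{as }\rho\to0 .
\end{equation}
If \eqref{omega} fails, subdividing intervals shows that every element of $C_\omega$ is Lipschitz. So this assumption cannot be weakened in the next result.

\begin{prop}[\textbf{Typical Perturbations}]\label{baire}
Assume that $n\ge2$, that $p:[0,1]\to\R^n$ is Lipschitz, and that \eqref{omega} holds. Then for all $q$ in a residual subset of $C_\omega$, the signal $p+q$ has no height function on any subinterval.
\end{prop}

\begin{proof}
Let $I\subset[0,1]$ have rational endpoints and let $L$ be a positive integer. Let $A_{I,L}$ consist of those $q\in C_\omega$ for which, whenever $t_1<t_2$ lie in $I$, the points $(p+q)(t_1)$ and $(p+q)(t_2)$ are joined inside $(p+q)([t_1,t_2])$ by a curve of length at most $L$. This set is closed by the Arzel\`a--Ascoli theorem. By Lemma \ref{conseq}(a), it suffices to show that it has empty interior.

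We use the following observation. If functions $e_j$ have a common Lipschitz constant and tend uniformly to zero, then for each $\theta>0$ they eventually belong to $C_{\theta\omega}$. Indeed, \eqref{omega} handles $|t-t'|\le\rho_0$ for some $\rho_0>0$, and the inequality $2\max\norm{e_j}\le\theta\omega(\rho_0)$ handles the remaining pairs.

Let $q\in C_\omega$. We make three modifications, each as small as we wish in the uniform metric. First, extend $q$ by constants, mollify it, and multiply it by $1-2\theta$ with $\theta>0$ small. This gives a Lipschitz $q_1\in C_{(1-2\theta)\omega}$.

Second, replace $p+q_1$ by a fine piecewise affine interpolant, adding a small linear function if necessary. By the observation, we obtain $e_1\in C_{\theta\omega}$ such that $p+q_1+e_1$ is affine with velocity $v\ne0$ on some interval $J\subset I$.

Third, let $e_2$ be a unit vector orthogonal to $v$, multiplied by a continuous zigzag function with slopes $\pm(L+1)/|J|$. If its amplitude is small, then $e_2\in C_{\theta\omega}$.

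Now $q_2=q_1+e_1+e_2$ belongs to $C_\omega$. On $J$, the signal $p+q_2$ is injective and has length at least $L+1$. Any curve that joins the ends of an arc within that arc is at least as long as the arc. Hence $q_2\notin A_{I,L}$.
\end{proof}

\begin{prop}[\textbf{Brownian Perturbations}]\label{brown}
Assume that $n\ge2$, that $p:[0,1]\to\R^n$ is Lipschitz, that $\sigma>0$, and that $B$ is a standard Brownian motion in $\R^n$. Then almost surely $p+\sigma B$ has no height function on any subinterval.
\end{prop}

\begin{proof}
By projecting onto two coordinates, we may assume $n=2$. By the Cameron--Martin theorem, the law of $B+(p-p(0))/\sigma$ is equivalent to that of $B$. So it suffices to treat $B$ itself. For $\xi\notin B([\alpha,\beta])$, let $\Theta_{\alpha,\beta}(\xi)$ be the increment over $[\alpha,\beta]$ of a continuous argument of $B-\xi$.

\textit{\textbf{STEP 1. Large winding near the path.}}
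Fix rationals $0\le\alpha<\tau<\beta\le1$ and put $\xi_j=B(\tau)+(1/j,0)$. The processes $B(\tau+\cdot)-B(\tau)$ and $B(\tau-\cdot)-B(\tau)$ are independent Brownian motions, and almost surely they miss all the points $(1/j,0)$.

Spitzer's theorem \cite{Spi} states that, for a planar Brownian motion started away from the origin, the winding angle about the origin up to time $S$, divided by $\frac12\log S$, converges in law to a standard Cauchy variable as $S\to\infty$. By scaling, $\Theta_{\alpha,\beta}(\xi_j)/\log j$ converges in law to the difference of two independent Cauchy variables. Thus $\mathbb P(|\Theta_{\alpha,\beta}(\xi_j)|\le2\pi)\to0$. By Fatou's lemma, almost surely
\begin{equation}\label{wind}
|\Theta_{\alpha,\beta}(\xi_j)|>2\pi\quad\text{for infinitely many }j .
\end{equation}

\textit{\textbf{STEP 2. No contractible loops.}}
Almost every path satisfies Step 1 for all rational triples and has unbounded variation on every interval. Suppose that such a path has a height function on some interval. Lemma \ref{conseq}(b) gives a loop $B|_{[t_1,t_2]}$ which is contractible in its range.

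Choose a rational $\tau\in(t_1,t_2)$ with $B(\tau)\ne B(t_1)$, and a closed disc $Q$ centred at $B(t_1)$ that misses $B(\tau)$. Then choose rationals $\alpha,\beta$ with $t_1<\alpha<\tau<\beta<t_2$ such that $B$ maps $[t_1,\alpha]\cup[\beta,t_2]$ into $Q$. For large $j$, the point $\xi_j$ lies outside $Q$ and off the loop, so $\Theta_{t_1,t_2}(\xi_j)=0$. Each of the two pieces in $Q$ contributes less than $\pi$ in absolute value. This contradicts \eqref{wind}.
\end{proof}

\subsection{Perturbations of the Input Signal}\label{perturb}
We first show what remains of \cite[Theorem 4.11]{MPU} under metric regularity. The hypotheses of that theorem imply (i)--(iii) below, by \cite[Theorem 4.8]{MPU}.

\begin{thm}[\textbf{Perturbed Inputs with Height Functions}]\label{positive}
For equation \eqref{GE}, assume that
\begin{enumerate}
\item[(i)] $z(\cdot)$ is a continuous solution trajectory for the continuous input $p$;
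\item[(ii)] it is isolated: for some $\rho>0$ and all $t$, $\Phi^{-1}(p(t))\cap\B_\rho(z(t))=\{z(t)\}$;
\item[(iii)] $\Phi$ is metrically regular at $z(t)$ for $p(t)$, for every $t$.
\end{enumerate}
Then there are $b,\kappa>0$ with the following property. If $\widetilde p$ has a height function on $[0,1]$ and $\max\norm{\widetilde p-p}\le b$, then $\widetilde p$ has a continuous solution trajectory $\widetilde z$ with
\[
\norm{\widetilde z(t)-z(t)}\le\kappa\norm{\widetilde p(t)-p(t)}\quad\text{for all }t\in[0,1].
\]
\end{thm}

\begin{proof}
The set of pairs $(z(t),p(t))$ is compact. Hence there are $a>0$ and $\kappa\ge1$ such that \eqref{MR} holds on $\B_a(z(t))\times\B_a(p(t))$ for every $t$. Decrease $a$ so that $(1+\kappa)a\le\rho$.

Let $(x,y)$ lie in this product, with $y\in\Phi(x)$. By \eqref{MR}, some point of $\Phi^{-1}(p(t))$ is within $\kappa\norm{y-p(t)}$ of $x$. That point lies in $\B_\rho(z(t))$, so it is $z(t)$ by (ii). Thus
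\begin{equation}\label{calm}
\norm{x-z(t)}\le\kappa\norm{y-p(t)} .
\end{equation}

Put $b=a/(3\kappa)$, and let $h$ be a height function for $\widetilde p$. Choose $0=t_0<\dots<t_N=1$ so that $d_h(t_i,t)\le b$ and $\norm{z(t)-z(t_i)}\le a/3$ on $[t_i,t_{i+1}]$. By \eqref{MR}, there is $\widetilde z(0)\in\Phi^{-1}(\widetilde p(0))$ within $a/3$ of $z(0)$.

Suppose that $\widetilde z(t_i)\in\Phi^{-1}(\widetilde p(t_i))$ lies within $a/3$ of $z(t_i)$. Then
\[
\B_{\kappa b}(\widetilde z(t_i))\times\B_b(\widetilde p(t_i))\subset\B_a(z(t_i))\times\B_a(p(t_i)).
\]
Lemma \ref{lift} continues $\widetilde z$ over $[t_i,t_{i+1}]$, within $a/3$ of $\widetilde z(t_i)$ and hence within $a$ of $z(t)$. Now \eqref{calm} gives the asserted estimate on this interval. In particular $\norm{\widetilde z(t_{i+1})-z(t_{i+1})}\le a/3$, which completes the induction.
\end{proof}

Our last theorem shows that the restriction on $\widetilde p$ cannot be dropped, whichever Lipschitz reference input is used.

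\begin{thm}[\textbf{Loss of All Continuous Trajectories}]\label{negative}
Let $n\ge2$ and $0<\lambda<1$. Let $p:[0,1]\to\R^n$ be Lipschitz, and put $Z=p([0,1])$. There is a $\lambda$-Lipschitz map $F$ with nonempty compact values in $\lambda\B$ such that $\Phi(z)=z+F(z)$ has the following properties.
\begin{enumerate}
\item[(a)] $\Phi$ is globally metrically regular. For each $t$, the point $z(t)=p(t)$ is the only solution of $p(t)\in\Phi(z)$, and $\Phi$ is strongly subregular at $z(t)$ for $p(t)$.
\item[(b)] A signal $\widetilde p:I\to\R^n\setminus Z$ has a continuous solution trajectory if and only if it has a height function.
\item[(c)] If $\omega$ satisfies \eqref{omega}, then for all $q$ in a residual subset of $C_\omega$, and hence for some arbitrarily small $q$, the input $p+q$ has no continuous solution trajectory on any subinterval.
\item[(d)] For each $\sigma>0$, almost surely the input $p+\sigma B$ has no continuous solution trajectory on any subinterval.
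\end{enumerate}
\end{thm}

\begin{proof}
Put $\delta(z)=\min\{1,d(z,Z)\}$ and $F(z)=\delta(z)F_{\lambda/2}(z)$. The first factor is bounded by $1$ and is $1$-Lipschitz. The second is bounded by $\lambda/2$ and is $\lambda/2$-Lipschitz. So $F$ is $\lambda$-Lipschitz.

(a) Global metric regularity follows from Lemma \ref{nadler}. Since $F(z)\subset\lambda\norm{z-p(t)}\B$, we have $\Phi(p(t))=\{p(t)\}$ and
\[
d(p(t),\Phi(z))\ge(1-\lambda)\norm{z-p(t)}\quad\text{for all }z .
\]
This gives both uniqueness and strong subregularity.

(b) Sufficiency follows from Lemma \ref{lift}. Conversely, let $\widetilde z$ be a continuous trajectory. It avoids $Z$, since $\widetilde z(t)\in Z$ would give $\widetilde p(t)=\widetilde z(t)\in Z$. Therefore
\[
k=\frac{18\,(\widetilde p-\widetilde z)}{\lambda\,\delta(\widetilde z)}
\]
is continuous, and $k(t)\in K(\widetilde z(t))$. By Theorem \ref{select}, the pair $(\widetilde z,k)$ has a height function. So does its Lipschitz image $\widetilde p=\widetilde z+\frac\lambda{18}\delta(\widetilde z)k$.

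(c), (d) The set $Z$ is compact and Lebesgue null, because $p$ is Lipschitz and $n\ge2$. Fix a rational $\tau\in(0,1]$. The set of $q\in C_\omega$ with $p(\tau)+q(\tau)\in Z$ is closed. It has empty interior, since $C_\omega$ is invariant under adding constants. Also, $p(\tau)+\sigma B(\tau)\notin Z$ almost surely. Hence, residually in (c) and almost surely in (d), every interval contains a smaller one on which the perturbed input avoids $Z$. On that smaller interval, apply (b) together with Proposition \ref{baire} or \ref{brown}.
\end{proof}

\begin{eg}
Take $n=2$, and drive the map $z\mapsto z+F_\lambda(z)$ of Theorem \ref{main} with the two-phase source $p(t)=(\cos4\pi t,\sin4\pi t)$. Let $\eta:[0,1]\to(-1,1)$ be continuous. Noise has different effects according to where it enters.
\begin{enumerate}
\item[$i.$] \emph{Phase noise.} Put $\psi(t)=4\pi t+\eta(t)$. The input $(\cos\psi,\sin\psi)$ has the height function $\psi$. A continuous trajectory exists however rough $\eta$ is.
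\item[$ii.$] \emph{Amplitude noise.} The input $(1+\eta)p$ is injective on each quarter of $[0,1]$, and its norm is $1+\eta$. A continuous trajectory therefore exists if and only if $\eta$ has bounded variation. For instance, there is none for the everywhere differentiable function $\eta(t)=\epsilon t^2\sin(t^{-2})$, $\eta(0)=0$, with any $0<\epsilon<1$.
\item[$iii.$] \emph{Additive noise.} For $\sigma>0$, Proposition \ref{brown} shows that almost surely $p+\sigma B$ has no continuous trajectory on any subinterval.
\end{enumerate}
In all three cases, solutions exist at every instant, and every solution lies within $\lambda$ of the input.
\end{eg}

\end{document}
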